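# Age of Incorrect Information With Hybrid ARQ Under a Resource Constraint: A Quarter-Power Law for Equal-Length Coding of Symmetric Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis minimized the Age of Incorrect Information (AoII) of an $N$-ary symmetric Markov source under hybrid automatic repeat request (HARQ) and a transmission rate constraint $R$. In their model, all source values are equally hard to decode. We determine how far their optimum can be improved by choosing the codeword lengths as well. We consider the linear AoII, a decoder that accumulates mutual information, and lengths that satisfy the Kraft inequality. The source and the channel determine an exponent $s$. For a fixed non-arithmetic channel with $s<1$, we find the minimum AoII over all codes and policies, including its leading constant, as $NR\to\infty$. It is attained by encoding only a list of values and using one threshold. Although the source is symmetric, equal lengths are asymptotically optimal at a fixed rate if and only if $R\ge\sqrt{s/(2-s)}$. At the worst rate, they lose an explicit constant times $N^{s(1-s)}$, which is of order $N^{1/4}$ at $s=1/2$. Conversely, if the information per packet is bounded, the loss is $O(N^{1/4})$ for all source dynamics and rates, after adding one mean holding time of the source to both costs.

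## I. Introduction

Remote monitoring systems must keep a receiver informed about a changing source with few transmissions. The Age of Information (AoI) [1] measures how old the receiver's knowledge is. The Age of Incorrect Information (AoII) [2] counts only the time during which that knowledge has been wrong.

Bountrogiannis et al. [3] introduced HARQ into the AoII problem, following the AoI study in [4]. For an $N$-ary symmetric Markov source and a constraint on the transmission rate, their optimal policy either never transmits or mixes two adjacent thresholds. Later work optimized the feedback times of stop-feedback codes [5] and treated arbitrary finite irreducible sources [6]. In all of these works, the decoding probability is the same for every source value. Delays that depend on the content of the sample are proposed as future work in [3].

Content-dependent lengths have been studied for other objectives. Mayekar et al. [7] design AoI-optimal source codes. Bastopcu et al. [8] introduce *selective encoding*, in which only the most probable values of an i.i.d. source are sent, and find the best number of values numerically. Our construction borrows this idea. The criterion of Campbell [9] is exponential in the codeword length, and Baer [10] uses such a criterion to maximize the probability of delivery before a geometric deadline. The same probability appears below, because a sample is discarded when the source changes.

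For a symmetric source, equal lengths seem the obvious choice. The resource constraint changes this. When most attempts are interrupted, the transmitter can serve only about a fraction $R$ of the values that the source takes. A threshold policy selects them by their time of arrival. Selecting them by value shortens every codeword by about $\ln(1/R)$, so more attempts finish in time. The price is a random wait for a selected value. We solve this trade-off asymptotically.

Our contributions concern the linear AoII in the model of Section II:

- For a fixed non-arithmetic channel with exponent $s<1$ and $NR\to\infty$, we find the asymptotically optimal code and policy in closed form. The lower bound covers all length assignments and all history-dependent policies.
- For the same channels, we show that the optimum of [3] can be asymptotically improved at a fixed rate exactly when $R<\sqrt{s/(2-s)}$. We also find the largest improvement over all rates, with its constant. Its order is $N^{s(1-s)}$.
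- For bounded information per packet, we prove a non-asymptotic bound showing that $N^{1/4}$ is the worst order, up to an additive mean holding time.
- For links with a random number of distinguishable signals per slot, we prove a lower bound of the same order $N^sR^{s-1}$ for arbitrary causal encoders and estimators.

Section II defines the problem. Section III states the structural results and Section IV the main theorems. Section V proves the structural results, Section VI gives numerical values, and Section VII concludes. The results of Section IV are proved in the Appendix.

## II. Problem Definition

### A. Communication Model

Time is slotted. In slot $t$, the transmitter observes the source $X_t\in\{1,\dots,N\}$ and either waits ($a_t=0$) or sends one packet about $X_t$ ($a_t=1$). ACK/NACK feedback is instantaneous. The estimate $\hat X_t$ is the last decoded value.

We describe incremental redundancy by mutual-information accumulation [11]. A packet sent in slot $t$ delivers $I_t\ge0$ nats. The $I_t$ are i.i.d. copies of a variable $I$ with $P(I>0)>0$, and are independent of the source. A *code* is a vector of lengths $m_x\in[0,\infty]$ such that

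$$\sum_{x=1}^N u_x\le1,\qquad u_x\triangleq e^{-m_x}. \tag{1}$$

The value $x$ is decoded once $m_x$ nats about it have accumulated. This idealizes decoding with message-dependent thresholds, as in [12]. It is exact for a prefix code whose symbols are repeated over an erasure channel until they are received. As in [3], undetected errors and control signalling are ignored.

The protocol is that of [3]. Let $Z_t$ be the information in the receiver's buffer. If $X_t\ne\hat X_t$, $a_t=1$ and $Z_t+I_t\ge m_{X_t}$, decoding succeeds and $\hat X_{t+1}=X_t$. If decoding is attempted but fails, and $X_{t+1}=X_t$, then $Z_{t+1}=Z_t+I_t$. In all other cases $Z_{t+1}=0$. Transmissions have no effect while $X_t=\hat X_t$.

The AoII $\delta_t$ is zero if $X_t=\hat X_t$, and equals $\delta_{t-1}+1$ otherwise. Initially, $X_0=\hat X_0=1$ and $Z_0=0$.

### B. Source Model

The source keeps its value with probability $\alpha\in(0,1)$ and moves to each other value with probability $\mu$. We write

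$$\nu\triangleq1-\alpha=(N-1)\mu,\qquad \beta\triangleq1-\mu .$$

A *visit* is a maximal interval on which the source is constant. Its length is geometric with mean $1/\nu$. A *correction* occurs in slot $t$ if decoding succeeds and $X_{t+1}=X_t$. Each visit contains at most one correction.

### C. Mathematical Formulation

A policy chooses $a_t$, possibly at random, from the source history, its past actions and the feedback. Our lower bounds remain valid if it also sees $I_0,\dots,I_{t-1}$.

**Definition 1 (Joint design problem).** Let $J^*(N,R)$ be the infimum, over all codes and policies, of

$$J\triangleq\limsup_{T\to\infty}\frac1T\sum_{t<T}E\delta_t\qquad\text{subject to}\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}Ea_t\le R,$$

where $R\in(0,1]$. Let $J_{\rm eq}(N,R)$ be the same infimum with $m_x=\ln N$ for all $x$.

Define

$$K(m)\triangleq\min\{k\ge1:I_1+\dots+I_k\ge m\},\qquad\varphi(m)\triangleq E\alpha^{K(m)},$$

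with $\varphi(\infty)=0$. We abbreviate $\varphi_x=\varphi(m_x)$ and $\varphi_{\rm eq}=\varphi(\ln N)$.

**Remark 1.** $J_{\rm eq}$ is the value of the problem in [3] with $f(\delta)=\delta$ and $p(r)=P(K=r+1\mid K>r)$, where $K=K(\ln N)$. For example, if $I$ is exponential, then $K-1$ is Poisson, so $p(r)$ lies in $(0,1)$ and is non-decreasing, as [3] assumes. Our proofs use neither this monotonicity nor the theorems of [3].

We assume throughout that there is an $s>0$ with

$$\alpha E[e^{sI}]=1,\qquad E[Ie^{sI}]<\infty . \tag{2}$$

This holds for every $\alpha$ if $I$ has all exponential moments, as it does when it is bounded or comes from Rayleigh fading. Put

$$C\triangleq\frac{\nu}{s\alpha E[Ie^{sI}]} .$$

The channel is *non-arithmetic* if $I$ is not supported on the multiples of a single number. In asymptotic statements, $\alpha$ and the law of $I$ are fixed, $N\to\infty$, and $R$ may depend on $N$.

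## III. Structural Results

The results of this section are proved in Section V. The first is a classical change-of-measure estimate.

**Lemma 1.** For $m\ge0$, we have $\varphi(m)\le e^{-sm}$. If $I\le b$, then $\varphi(m)\ge e^{-s(m+b)}$. If the channel is non-arithmetic, then $e^{sm}\varphi(m)\to C$ as $m\to\infty$.

Fix a code and a feasible policy with $J<\infty$. Write $\langle A_t\rangle$ for the limit of $T^{-1}\sum_{t<T}EA_t$ along a sequence of horizons. By a diagonal argument, one sequence serves the countably many bounded processes used below. Let $G_t$ indicate a correction, and define

$$q_d\triangleq\langle\mathbf 1\{\delta_t=d\}\rangle,\qquad y_d\triangleq\langle\mathbf 1\{\delta_t\ge d\}\rangle,$$

$$g_x\triangleq\langle G_t\mathbf 1\{X_t=x\}\rangle,\qquad g\triangleq\sum_xg_x,\qquad v_x\triangleq N\langle a_t\mathbf 1\{X_t=x\}\rangle .$$

The stationary law of the source is uniform, so $0\le v_x\le1$ and $\sum_xv_x\le NR$.

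Corrections to a value are limited both by its visits and by the transmissions spent on it.

**Lemma 2.** For every $x$,

$$g_x\le\frac\nu N\min\Big\{\varphi_x,\ \frac{v_x\varphi_x}{1-\varphi_x}\Big\}.$$

The next two lemmas turn these limits into a bound on the AoII.

**Lemma 3.** For any process with $\delta_{t+1}\in\{0,\delta_t+1\}$ and $J<\infty$, we have $q_0>0$ and

$$q_d=\langle\mathbf 1\{\delta_t\ge d,\ \delta_{t+1}=0\}\rangle\le q_1\le q_0,\qquad d\ge1. \tag{3}$$

If $\rho$ is positive and non-decreasing, and $q_d\le\rho(y_d)$ for all $d\ge1$, then

$$J\ge\int_0^{1-q_0}\frac{y\,dy}{\rho(y+q_0)} . \tag{4}$$

**Lemma 4.** We have $q_1=\nu q_0$ and $q_0\le1/N+g/\nu$. For all integers $d,\ell\ge1$,

$$q_d\le\mu y_d+g, \tag{5}$$

$$q_d\le\mu+\alpha^\ell+\sum_x\min\{g_x,\ \mu\varphi_x(y_d+\ell q_0)\}. \tag{6}$$

The following inequality is the reason why several lengths or thresholds give no first-order advantage. Put $D(z)\triangleq(1+z^2)/(2z)$.

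**Lemma 5.** Let $z\in(0,1]$ and $\sigma=2z^2/(1+z^2)$. For all $v\in[0,1]$,

$$\Psi_z(v)\triangleq\int_0^1\frac{y\min\{y,v\}}{\min\{y,z\}^2}\,dy\le D(z)\Big(\frac vz\Big)^{1-\sigma},$$

with equality at $v=z$. Here $0^0=1$.

We now describe the construction.

**Definition 2 (List design).** The $(n,\tau)$ design gives length $\ln n$ to the values $1,\dots,n$ and infinite length to the others. It transmits if and only if $\delta_t>\tau$ and $X_t\le n$.

**Proposition 1.** Let $\varphi=\varphi(\ln n)$ and

$$H_-\triangleq\frac{1-\varphi}{\mu(n\varphi+1)},\qquad H\triangleq\begin{cases}1/(\mu(n-2)\varphi),&3\le n<N,\\ 1/(\nu\varphi),&n=N.\end{cases}$$

There is an $h\in[H_-,H]$ such that, with

$$\Lambda\triangleq\frac1\nu+\sum_{d=1}^\tau\beta^{d-1}+\beta^\tau h,$$

the $(n,\tau)$ design satisfies

$$\text{rate}\le\frac{\beta^\tau(1-\varphi)}{\nu\varphi\Lambda},\qquad J\le\frac1\Lambda\Big(\sum_{d=1}^\tau d\beta^{d-1}+\beta^\tau(\tau+H)h\Big)\le\tau+H. \tag{7}$$

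## IV. Optimal Design for the Constrained Problem

For $s<1$, define the *critical rate*

$$R_c\triangleq\sqrt{\frac s{2-s}} .$$

**Theorem 1.** Let the channel be non-arithmetic, let $s<1$, and let $NR\to\infty$. With $z=\max\{R,R_c\}$,

$$J^*(N,R)\sim\frac{1+z^2}{2z^s}\cdot\frac{N^s}{\nu C\,R^{1-s}} . \tag{8}$$

This is attained asymptotically by a list design with $n=\lfloor NR/z\rfloor$ and $\tau=(1/z-1+o(1))/(\mu Cn^{1-s})$.

To compare this with [3], we need the equal-length optimum. Put $\psi(c)\triangleq1-c\ln(1+1/c)$.

**Proposition 2.** Let the channel be non-arithmetic, let $s<1$, and put $c_N=CRN^{1-s}$.

(a) If $c_N\to c\in(0,\infty)$, then $J_{\rm eq}\sim N\psi(c)/\nu$.

(b) If $c_N\to\infty$, then $J_{\rm eq}\sim N^sD(R)/(\nu C)$.

The function $z^{-s}(1+z^2)$ is strictly decreasing on $(0,R_c]$. Dividing part (b) by (8) therefore gives a phase transition.

**Corollary 1.** Let the channel be non-arithmetic, let $s<1$, and fix $R$. If $R\ge R_c$, then $J_{\rm eq}/J^*\to1$. If $R<R_c$, then

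$$\frac{J_{\rm eq}}{J^*}\to\frac{1+R^2}{1+R_c^2}\Big(\frac{R_c}R\Big)^s>1 .$$

The improvement is largest when $R$ is of order $N^{s-1}$.

**Theorem 2.** Let the channel be non-arithmetic and let $s<1$. Then

$$\sup_{0<R\le1}\frac{J_{\rm eq}(N,R)}{J^*(N,R)}\sim\kappa_s\,C^s\,N^{s(1-s)},\qquad\kappa_s\triangleq(2-s)R_c^{\,s}\max_{c>0}c^{1-s}\psi(c).$$

In particular, for every bounded non-arithmetic $I$, the source with $\alpha=1/E[e^{I/2}]$ gives the ratio $(\kappa_{1/2}+o(1))\sqrt C\,N^{1/4}$, where $\kappa_{1/2}\approx0.364$.

The next bound holds for finite $N$. It also covers arithmetic channels, $s\ge1$, and sources whose $\alpha$ depends on $N$.

**Theorem 3.** If $I\le b$, then for all $N\ge2$, $\alpha\in(0,1)$ and $R\in(0,1]$,

$$J_{\rm eq}+\frac1\nu\le28\,(e^bN)^{1/4}\Big(J^*+\frac1\nu\Big).$$

In the example of Theorem 2, $\nu$ is fixed and $J^*\to\infty$. Hence the order $N^{1/4}$ in Theorem 3 is tight for every bounded non-arithmetic channel.

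Finally, we consider schemes outside the HARQ protocol, which may use timing, stale packets, changing codebooks or another estimator.

**Definition 3 (Unrestricted scheme).** Let $Q_t\ge1$ be i.i.d. integers, independent of the source. The encoder chooses $a_t$ from $X_0,\dots,X_t$, from $Q_0,\dots,Q_{t-1}$, and from an independent shared random seed. If $a_t=0$, the output is $Y_t=0$. Otherwise, the encoder also learns $Q_t$ and chooses any $Y_t\in\{0,\dots,Q_t-1\}$. The estimate $\hat X_t$ is any function of the seed and $(Y_i,Q_i)_{i<t}$.

**Theorem 4.** Suppose that $\alpha E[Q_0^s]=1$ with $0<s<1$. Every unrestricted scheme of rate at most $R$ satisfies

$$J+1\ge\frac12\left(\frac1{N-1}+\frac{R^{1-s}}{\nu(1-s)(N-1)^s}\right)^{-1}.$$

With $I_t=\ln Q_t$ and $NR\to\infty$, this has the same order as (8). Note that $Q_t$ must count every signal available to the receiver. If the HARQ control flags are also used to carry data, then $Q_t$ is larger and the theorem applies with a smaller $s$.

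## V. Proofs of the Structural Results

### A. Proof of Lemma 1

Let $S_k=I_1+\dots+I_k$. Under $\tilde P$, let the increments be i.i.d. with law $\alpha e^{sx}P(I\in dx)$. Then $E[\alpha^k;K=k]=\tilde E[e^{-sS_k};K=k]$, and hence

$$\varphi(m)=e^{-sm}\,\tilde E\big[e^{-s(S_{K(m)}-m)}\big].$$

The overshoot $S_{K(m)}-m$ is non-negative, and is at most $b$ if $I\le b$. This gives both inequalities.

For non-arithmetic increments with finite mean, the renewal theorem [13, Ch. XI] states that the overshoot converges in law to the density $\tilde P(I>x)/\tilde EI$. The last expectation therefore tends to $(1-\tilde Ee^{-sI})/(s\tilde EI)=C$. ∎

### B. Proof of Lemma 2

We may assume $m_x<\infty$. Suppose that a visit to $x$ starts in slot $t_0$, and compute $K(m_x)$ from $I_{t_0},I_{t_0+1},\dots$. The buffer starts empty, so a correction requires the source to stay unchanged for at least $K(m_x)$ transitions. Thus

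$$P(\text{the visit contains a correction}\mid\text{history at its start})\le\varphi_x . \tag{9}$$

Visits to $x$ start at rate $\nu/N$, which gives the first bound.

For the second bound, define

$$\Phi_t\triangleq\mathbf 1\{X_t=x\}\big(\varphi(m_x-Z_t)-\varphi_x\big)\in[0,1].$$

Condition on the full history in a slot with $X_t=x$, $\delta_t>0$ and $a_t=1$. Let $U_t$ indicate that decoding fails and $X_{t+1}=x$. Then $E[G_t+U_t]=\alpha$. Conditioning on the first increment in the definition of $\varphi$ gives

$$E\big[G_t+U_t\,\varphi(m_x-Z_{t+1})\big]=\varphi(m_x-Z_t).$$

Since $\Phi_{t+1}=U_t(\varphi(m_x-Z_{t+1})-\varphi_x)$, it follows that

$$E\big[(1-\varphi_x)G_t+\Phi_{t+1}\big]=\Phi_t+\nu\varphi_x .$$

In every other slot, there is no correction to $x$, and $\Phi_{t+1}=0\le\Phi_t$. Summing over time yields $(1-\varphi_x)g_x\le\nu\varphi_xv_x/N$. ∎

### C. Proof of Lemma 3

Average the identity

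$$\mathbf 1\{\delta_{t+1}\ge d+1\}=\mathbf 1\{\delta_t\ge d\}-\mathbf 1\{\delta_t\ge d,\ \delta_{t+1}=0\}.$$

This gives the equality in (3), and hence $q_d\le q_1$. Also $q_1\le q_0$, because age one must follow age zero. We have $\sum_{d\ge1}y_d\le J$, so $y_d\to0$. Therefore $\sum_{d\ge0}q_d=1$, which forces $q_0>0$.

The intervals $(y_{d+1},y_d]$, $d\ge1$, partition $(0,1-q_0]$. On the $d$-th interval, $y\le y_d\le y+q_0$, so $\rho(y+q_0)\ge q_d$. Its length is $q_d$, so it contributes at most $y_d$ to the integral. Summing over $d$ proves (4). ∎

### D. Proof of Lemma 4

The age leaves zero with probability $\nu$, so $q_1=\nu q_0$. A positive age returns to zero only through a correction or a jump of the source to $\hat X_t$. The jump has probability $\mu$, so (3) gives (5). Taking $d=1$ gives $\nu q_0\le\mu(1-q_0)+g$, whence $q_0\le1/N+g/\nu$.

For (6), split the corrections at ages at least $d$ into two classes. Those occurring after the first $\ell$ slots of their visit have total rate at most $\alpha^\ell$. Any other such correction belongs to a visit whose starting slot $t_0$ satisfies $\delta_{t_0-1}\ge d-\ell$. Such visits to $x$ start at rate at most $\mu y_{d-\ell}\le\mu(y_d+\ell q_0)$. By (9), their corrections have rate at most $\mu\varphi_x(y_d+\ell q_0)$. This rate is also at most $g_x$. Adding the jumps to $\hat X_t$ proves (6). ∎

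### E. Proof of Lemma 5

Note that $D(z)=z/\sigma$. The case $v=0$ is trivial. For $0<v\le z$, integration gives

$$\Psi_z(v)=\frac v\sigma\Big(1+\sigma\ln\frac zv\Big)\le\frac v\sigma\Big(\frac zv\Big)^\sigma=D(z)\Big(\frac vz\Big)^{1-\sigma},$$

with equality at $v=z$.

For $v\ge z$, the two sides of the claimed inequality have derivatives

$$\frac{1-v^2}{2z^2}\qquad\text{and}\qquad\frac{1-z^2}{2z^2}\Big(\frac zv\Big)^\sigma .$$

It suffices to show that $v^\sigma(1-v^2)$ is non-increasing on $[z,1]$. Its derivative has the sign of $\sigma(1-v^2)-2v^2$, which is at most $\sigma-2z^2\le0$. ∎

### F. Proof of Proposition 1

The estimate always belongs to the list. By symmetry, the returns of the age to zero divide time into cycles whose lengths and costs are i.i.d. A cycle spends a mean time $1/\nu$ at age zero. It reaches age $d\le\tau+1$ with probability $\beta^{d-1}$. Call the slots with age above $\tau$ the *active phase*. Let $W$ be its length, given that it is reached, and put $h=EW$. The mean cycle length is then $\Lambda$.

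*Length of the phase.* Number the visits from the start of the phase by $0,1,2,\dots$. Let $V$ be the index of the visit in which the age becomes zero. Visit $0$ is the last with probability at most $\varphi$. Given the past, each later visit is the last with probability between

$$\frac{(n-2)\varphi}{N-1}\qquad\text{and}\qquad\frac{n\varphi+1}{N-1}.$$

Indeed, a visit to the estimate ends the phase at once, and a visit to any other listed value ends it with probability $\varphi$. If $n=N$, the lower bound can be replaced by $\varphi$. Hence $\nu H_-\le EV\le\nu H$.

By Wald's identity, visits $0,\dots,V$, counted from the start of the phase, have total mean length $(EV+1)/\nu$. Their final stretch at age zero has mean $1/\nu$. Thus $h=EV/\nu\in[H_-,H]$.

*Cost.* The same argument bounds the mean remaining time by $H$ from every state of the phase. Summing the remaining times over its slots gives $E[W(W+1)/2]\le Hh$. The mean cost of the phase is therefore at most $(\tau+H)h$.

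*Transmissions.* Each attempt starts with an empty buffer and stops at decoding or at a source change. Its mean length is

$$\sum_{k\ge0}\alpha^kP(K(\ln n)>k)=\frac{1-\varphi}{\nu},$$

and it produces a correction with probability $\varphi$. The phase thus contains at most $1/\varphi$ attempts on average, and at most $(1-\varphi)/(\nu\varphi)$ transmissions on average. The renewal-reward theorem gives (7). ∎

## VI. Numerical Results

Table I evaluates Corollary 1. The entries depend on the source and the channel only through $s$.

**Table I.** The limit of $J_{\rm eq}/J^*$ at a fixed rate.

| $s$ | $R_c$ | $R=0.3$ | $R=0.1$ | $R=0.01$ |
|---|---|---|---|---|
| $1/4$ | 0.378 | 1.01 | 1.23 | 2.17 |
| $1/2$ | 0.577 | 1.13 | 1.82 | 5.70 |
| $3/4$ | 0.775 | 1.39 | 2.93 | 16.3 |

For a finite example, take $\alpha=0.9$ and let $I$ be exponential with mean $0.2$. Then $s=1/2$, $C=0.9$ and $\varphi(m)=0.9e^{-m/2}$. Let $N=10^8$ and $R=6\cdot10^{-5}$.

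For equal lengths, Lemmas 2 and 4 give $g\le0.5401\mu$ and $q_0<2\cdot10^{-8}$. Then (4) and (5) give $J_{\rm eq}\ge4.33\cdot10^8$. By (7), the list design with $n=10^4$ and $\tau=8\cdot10^6$ has rate below $5.9\cdot10^{-5}$ and AoII below $1.31\cdot10^7$. The improvement therefore exceeds $33$. The asymptotic expression of Theorem 2 evaluates to about $34.5$.

## VII. Conclusion

We studied the joint choice of codeword lengths and transmission policy in the system of [3], with linear AoII and mutual-information accumulation. For non-arithmetic channels with $s<1$ and $NR\to\infty$, one threshold remains asymptotically sufficient. Below a critical rate, however, the code should break the symmetry of the source. For bounded packets, the resulting gain can reach order $N^{1/4}$ and, up to an additive holding time, cannot exceed it.

The optimal design never reports the unlisted values, and the average AoII does not penalize this separately. Applications that need every value to be reported should impose that as a constraint. The cost of such a constraint, and the optimal code for nonlinear penalties, remain open.

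## Appendix

### A. Two Consequences of Proposition 1

*An asymptotic bound.* Let the channel be non-arithmetic with $s<1$. Let $z\in(0,1]$ and $n\le N$ depend on $N$, with $n\le NR/z$ and $zn^{1-s}\to\infty$. We claim that a feasible design with list size $n$ has

$$J\le(1+o(1))\frac{D(z)}{\mu Cn^{1-s}} . \tag{10}$$

By Lemma 1, $h\sim H\sim1/(\mu Cn^{1-s})$. Moreover, $H\ge1/(\nu\varphi)\to\infty$. Fix $\varepsilon>0$, and put $\lambda=(1+\varepsilon)/z$ and $\tau=\lceil(\lambda-1)H\rceil$. Then $\mu\tau\to0$, so $\beta^\tau\to1$ and $\Lambda\sim\lambda H$. By (7), the rate is at most $(1+o(1))n/(N\lambda)$, which is eventually below $R$. Also,

$$J\le(1+o(1))\frac{\tau(\tau+1)/2+\tau H+H^2}{\lambda H}=(1+o(1))\frac{\lambda^2+1}{2\lambda}H .$$

Since $(\lambda^2+1)/(2\lambda)\le(1+\varepsilon)D(z)$, letting $\varepsilon\to0$ sufficiently slowly proves (10).

*A bound for all parameters.* Put $\eta\triangleq\min\{\varphi_{\rm eq},\,R\varphi_{\rm eq}/(1-\varphi_{\rm eq})\}$. Then

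$$\nu J_{\rm eq}+1\le\min\{N,\,3/\eta\}. \tag{11}$$

Never transmitting gives $J=(N-1)^2/(N\nu)$, which proves the first bound. For the second, take $n=N$ and the least integer $\tau\ge0$ with $1+\nu\tau\ge(1-\varphi_{\rm eq})/(R\varphi_{\rm eq})$. Since $\Lambda\ge\beta^\tau(1/\nu+\tau)$, this design is feasible by (7). Each of $\nu\tau$, $\nu H$ and $1$ is at most $1/\eta$, and $J\le\tau+H$.

### B. Proof of Theorem 1

The right side of (8) is asymptotic to

$$\frac{D(z)}{\mu C(NR/z)^{1-s}} . \tag{12}$$

The upper bound is (10) with $n=\lfloor NR/z\rfloor$. For the lower bound, fix $\varepsilon\in(0,1/4)$ and take any code and any feasible policy with $J<\infty$. All estimates below are uniform over the code and the policy.

*Step 1: reduction to an integral.* By Lemma 1, there is a $\theta$ such that $\varphi(m)/(1-\varphi(m))\le(1+\varepsilon)Ce^{-sm}$ for $m\ge\theta$. By (1), at most $e^\theta$ values have $m_x<\theta$. Each of them has $g_x\le\mu$ by Lemma 2. Put

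$$F(y)\triangleq\sum_xu_x^s\min\{y,v_x\},\qquad\ell\triangleq\Big\lceil\frac{\ln\mu}{\ln\alpha}\Big\rceil,\qquad B\triangleq e^\theta+2 .$$

Since $\alpha^\ell\le\mu$, Lemma 2 and (6) give

$$q_d\le B\mu+(1+\varepsilon)\mu C\,F(y_d+\ell q_0).$$

By concavity, $\sum_xu_x^s\le N^{1-s}$. Lemmas 1, 2 and 4 then give $q_0\le2N^{-s}$. As $\ell=O(\ln N)$, we have $(\ell+1)q_0\le\varepsilon^2$ for large $N$. For $y\ge\varepsilon$, we have $F(y+\varepsilon^2)\le(1+\varepsilon)F(y)$. Thus (4) gives

$$J\ge\int_\varepsilon^{1-\varepsilon}\frac{y\,dy}{\bar\rho(y)},\qquad\bar\rho(y)\triangleq B\mu+(1+\varepsilon)^2\mu C\,F(y). \tag{13}$$

*Step 2: the Kraft and rate constraints.* Let $\sigma$ be as in Lemma 5. Since $z\ge R_c$, we have $s\le\sigma\le1$. Apply Lemma 5, and then Hölder's inequality with weights $s$, $1-\sigma$ and $\sigma-s$:

$$\int_0^1\frac{yF(y)\,dy}{\min\{y,z\}^2}=\sum_xu_x^s\Psi_z(v_x)\le D(z)\sum_xu_x^s\Big(\frac{v_x}z\Big)^{1-\sigma}\le D(z)\Big(\frac{NR}z\Big)^{1-\sigma}N^{\sigma-s}.$$

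Either $\sigma=s$ or $z=R$. In both cases, the last expression equals $D(z)(NR/z)^{1-s}$. Consequently,

$$\int_\varepsilon^{1-\varepsilon}\frac{y\bar\rho(y)\,dy}{\min\{y,z\}^2}\le\mu\Big[(1+\varepsilon)^2C\,D(z)\Big(\frac{NR}z\Big)^{1-s}+B\max\{\varepsilon^{-1},R_c^{-2}\}\Big]. \tag{14}$$

*Step 3: conclusion.* The function $y/\min\{y,z\}$ has integral $D(z)$ over $[0,1]$ and is at most $1/z\le2D(z)$. Hence, for every $z\in(0,1]$,

$$\int_\varepsilon^{1-\varepsilon}\frac{y\,dy}{\min\{y,z\}}\ge(1-4\varepsilon)D(z). \tag{15}$$

By the Cauchy–Schwarz inequality, the product of the integrals in (13) and (14) is at least $(1-4\varepsilon)^2D(z)^2$. The second term in (14) is negligible because $NR\to\infty$. Thus $J$ is at least $(1-4\varepsilon)^2(1+\varepsilon)^{-2}-o(1)$ times (12). Let $\varepsilon\to0$. ∎

### C. Proof of Proposition 2

For equal lengths, $q_0\le2N^{-s}$ as above, and $NR\varphi_{\rm eq}\sim c_N$.

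(a) Lemma 2 gives $g\le\mu(c+o(1))$. By (4) and (5),

$$\mu J_{\rm eq}\ge\int_0^1\frac{y\,dy}{y+c}-o(1)=\psi(c)-o(1).$$

For the upper bound, fix $\xi>\ln(1+1/c)$ and take $n=N$ and $\tau=\lceil\xi/\mu\rceil$. Here $\mu H\to0$, so $\mu\Lambda\to1-e^{-\xi}$. By (7), the rate is at most $(1+o(1))R/(c(e^\xi-1))$, which is eventually below $R$. Moreover,

$$\mu J\le\frac{\int_0^\xi xe^{-x}dx}{1-e^{-\xi}}+o(1)=1-\frac\xi{e^\xi-1}+o(1).$$

Let $\xi\downarrow\ln(1+1/c)$ and use $\mu\sim\nu/N$.

(b) The upper bound is (10) with $n=N$ and $z=R$. For the lower bound, note that $\sum_x\min\{v_x,y\}\le N\min\{R,y\}$. With $\ell$ as in the proof of Theorem 1, Lemma 2 and (6) give

$$q_d\le2\mu+\frac{\mu N\varphi_{\rm eq}}{1-\varphi_{\rm eq}}\min\{R,\,y_d+\ell q_0\}.$$

Call the right side $\rho(y_d)$. For $y\ge\varepsilon$, we have $\min\{R,y\}\ge\varepsilon R$. Since $NR\varphi_{\rm eq}\to\infty$ and $(\ell+1)q_0\to0$, it follows that

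$$\rho(y+q_0)\le(1+o(1))\,\nu\varphi_{\rm eq}\min\{R,y\}$$

uniformly in $y\ge\varepsilon$. Apply (4) and (15) with $z=R$, and let $\varepsilon\to0$. ∎

### D. Proof of Theorem 2

Since $0<\psi(c)\le\min\{1,1/(2c)\}$, the maximum defining $\kappa_s$ is attained. Consider any sequence of rates. After passing to a subsequence, one of three cases holds.

1. *$c_N\to c\in(0,\infty)$.* Then $R\to0$ and $NR\to\infty$. Theorem 1 applies with $z=R_c$, for which $(1+z^2)/2=1/(2-s)$. Together with Proposition 2(a), it gives
$$J_{\rm eq}/J^*\sim(2-s)R_c^{\,s}\,c^{1-s}\psi(c)\,C^sN^{s(1-s)} .$$

2. *$NR\to\infty$, and $c_N$ tends to $0$ or $\infty$.* By (11), $J_{\rm eq}=O(\min\{N,N^s/R\})$. By Theorem 1, the ratio is
$$O\big(N^{s(1-s)}\min\{c_N^{1-s},c_N^{-s}\}\big)=o\big(N^{s(1-s)}\big).$$

3. *$NR$ is bounded.* For large $N$, we have $J^*(N,R)\ge J^*(N,N^{-1}\ln N)$. Theorem 1 and (11) show that the ratio is $O(\ln N)$.

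Thus no sequence of rates exceeds the claimed asymptotic value, and case 1 with a maximizing $c$ attains it. ∎

### E. Proof of Theorem 3

Put $M=e^bN$, so that $\varphi_{\rm eq}\ge M^{-s}$ by Lemma 1. Take any code and any feasible policy with $J<\infty$. We first show that

$$g/\nu\le M^{1/4}(1/N+4\eta). \tag{16}$$

If $s\ge1$, then Lemmas 1 and 2 give $g/\nu\le N^{-1}\sum_xu_x^s\le1/N$.

If $s<1$ and $\eta=\varphi_{\rm eq}$, then

$$g/\nu\le N^{-s}=M^{s(1-s)}(1/N)^s(M^{-s})^{1-s}\le M^{1/4}(1/N+\eta).$$

In the remaining case, $s<1$ and $\eta\ge R/(M^s-1)$. Put $\zeta=\max\{s,1/4\}$, so that $\zeta(1-s)\le1/4$ and $s(1-\zeta)\le1/4$. At most $M^\zeta$ values have $m_x<\zeta\ln M$, and their sum of $u_x^s$ is at most $M^{\zeta(1-s)}$. Apply the first bound of Lemma 2 to these values and the second bound to the rest:

$$\frac g\nu\le\frac{M^{1/4}}N+\frac R{M^{s\zeta}-1}.$$

By concavity, $1-M^{-s\zeta}\ge\zeta(1-M^{-s})$. Therefore

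$$\frac{M^s-1}{M^{s\zeta}-1}\le\frac{M^{s(1-\zeta)}}\zeta\le4M^{1/4},$$

which proves (16).

Lemma 4 now gives $q_0\le M^{1/4}(2/N+4\eta)$. Together with (11), this yields $q_0(\nu J_{\rm eq}+1)\le14M^{1/4}$. On the other hand, (4) with $\rho\equiv\nu q_0$ gives $\nu J+1\ge1/(2q_0)$. Combine the two inequalities and take the infimum over codes and policies. ∎

### F. Proof of Theorem 4

Put $I_t=\ln Q_t$, and let $\Pi_l$ be a product of $l$ independent copies of $Q_0$. The first inequality of Lemma 1 uses only $\alpha E[e^{sI}]=1$. For $v\ge1$, it gives

$$\sum_{l\ge1}\alpha^lP(\Pi_l\ge v)=\frac{\varphi(\ln v)}\nu\le\frac{v^{-s}}\nu .$$

The same upper bound is trivial for $0<v<1$. Integrating over $v\in(0,n)$, we obtain

$$\sum_{l\ge1}\alpha^lE\min\{n,\Pi_l\}\le\frac{n^{1-s}}{\nu(1-s)} . \tag{17}$$

Condition on the seed, on the event that a visit starts in a given slot, and on the history before that slot. Number the slots of the visit $0,1,\dots$. Its value is uniform on $N-1$ possibilities. Its value, its length and the future $Q_i$ are independent.

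For each possible value, run the encoder as if the visit never ended. Let $n_i$ be the number of values whose first transmission occurs in slot $i$. This number is independent of $Q_i,Q_{i+1},\dots$. The probability that the actual visit contains a transmission is

$$w=\frac1{N-1}\sum_{i\ge0}\alpha^iEn_i .$$

Given the $Q_i$, values with the same outputs in slots $0,\dots,j-1$ receive the same estimate in slot $j$. Hence the number of values estimated correctly in slot $j$ is at most

$$1+\sum_{i<j}\min\{n_i,\ Q_i\cdots Q_{j-1}\}.$$

The visit reaches slot $j$ with probability $\alpha^j$. By (17) and Hölder's inequality, its expected number of correct slots is at most

$$\frac1{\nu(N-1)}\Big(1+\frac1{1-s}\sum_i\alpha^iEn_i^{1-s}\Big)\le\frac1{\nu(N-1)}+\frac{w^{1-s}}{(1-s)\nu^{1+s}(N-1)^s}.$$

On average, $\nu T$ visits start in slots $1,\dots,T$. The expected sum of their values of $w$ is at most $1+\sum_{t\le T}Ea_t\le RT+o(T)$. By Hölder's inequality, the expected sum of $w^{1-s}$ is at most $\nu^sR^{1-s}T+o(T)$. The initial visit contributes at most $1/\nu$ correct slots on average. Therefore

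$$q_0\le\frac1{N-1}+\frac{R^{1-s}}{\nu(1-s)(N-1)^s}.$$

If $J=\infty$, there is nothing to prove. Otherwise, (4) with $\rho\equiv q_0$ gives $J+1\ge1/(2q_0)$. ∎
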